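# Limits of Monotone Propagation for Sequencing Problems

Claude

*Autonomous unpublished manuscript*

Relaxed multivalued decision diagrams (MDDs) strengthen solvers for sequencing problems by propagating bounds and precedence relations. We ask how much any method of this kind can prove. We model propagation as a monotone real circuit whose structure does not depend on the instance, which includes iterated filtering on a fixed MDD. All setup times obey the triangle inequality.

For $n$ jobs with asymmetric setup times, every such bound that uses $S$ operations has a worst-case gap of $\Omega(n/(\log^3 S\,\log^2 n))$. Diagrams that keep $\Theta(\log S)$ jobs exact already achieve $O(n/\log S)$, whereas linear programming achieves a constant. The lower bound persists under arbitrary branching and learning on precedence relations, provided at most $S$ precedence sets are refuted by propagation. For symmetric setup times, the best gap is $2-o(1)$ for all sizes from a fixed polynomial to $2^{n^{1/3-\delta}}$. With symmetric setup times and time windows, propagation of size $2^{n^{o(1)}}$ fails to reject instances that stay infeasible on a machine $n^{1/3-o(1)}$ times faster.

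*Key words:* sequencing, decision diagrams, constraint propagation, traveling salesman problem, monotone circuits

## 1. Introduction

General-purpose solvers for sequencing problems obtain their bounds from two sources: linear programming and propagation. The strength of the first is well understood. Under the triangle inequality, the subtour relaxation of the traveling salesman problem (TSP) is within a factor 3/2 of the optimum for symmetric costs (Wolsey 1980). It is within a constant factor for asymmetric costs (Svensson et al. 2020, Traub and Vygen 2022). Much less is known about propagation.

Cire and van Hoeve (2013) made the strength of propagation adjustable. A relaxed MDD of width $W$ can force $\lfloor\log_2 W\rfloor$ chosen jobs to occur exactly once on every path. Filtering rules then remove arcs, the remaining arcs imply precedence relations, and these relations trigger further filtering. Their experiments show large gains on tightly constrained instances, while integer programming remains preferable on loosely constrained asymmetric ones. It is natural to ask whether better states, better rules, or more rounds could close this difference.

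We show that they cannot, as long as the propagator has a fixed structure and each step is monotone, meaning that a tighter input never produces a weaker conclusion. We allow any nondecreasing function of two earlier values as a single operation. Throughout, setup times obey the triangle inequality, $S\ge n$ bounds the number of operations, logarithms are binary, and

$$\Lambda=\log^3 S\,\log^2 n .$$

Our main result concerns asymmetric setup times. We give a random instance with three job families and setup times in $\{0,1\}$. With high probability its optimum is at least $n/4$, while any given monotone bound is $O(\Lambda)$. Keeping a logarithmic number of jobs exact is therefore optimal in the worst case, up to a factor polylogarithmic in $S$, among all monotone methods. A constant gap requires $2^{n^{1/3-o(1)}}$ operations.

The same bound holds for complete solvers built on such propagators. The solver may choose among $n^{\log S}$ propagators after seeing the data, and may branch and learn on precedence relations in any way, provided it refutes at most $S$ precedence sets by propagation.

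We also treat the two other basic settings. For symmetric setup times, no monotone bound with $\Lambda=o(n)$ improves asymptotically on the factor 2 of the spanning tree bound. With time windows, every monotone infeasibility test misses a symmetric instance that is infeasible even at speed $\Omega((n/\Lambda)^{1/3})$, whenever this speed is at least 1. None of these results uses a complexity assumption.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 expresses MDD propagation in our model. Section 5 describes the hard instances and states a comparison theorem, which is proved in Section 6. Section 7 derives the results above, and Section 8 concludes.

## 2. Related Work

Relaxed MDDs originate with Andersen et al. (2007). The sequencing propagator we start from is that of Cire and van Hoeve (2013). It has since been combined with Lagrangian multipliers (Bergman et al. 2015) and with stronger filtering of time windows (Guichard et al. 2026).

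Bessiere et al. (2009) connected propagation with monotone circuits. They deduced that unit propagation on a polynomial-size encoding cannot enforce domain consistency for *AllDifferent*. We take the same viewpoint, but allow real-valued states and study approximate inference.

For dynamic programs that use only $\min$ and $+$, Jerrum and Snir (1982) proved an exponential lower bound for solving the TSP exactly; see Kluk and Nederlof (2025) for graphs of bounded pathwidth. Jukna and Seiwert (2020a) derive inapproximability from the difficulty of deciding whether the optimum is zero, a question that is trivial for tours under the triangle inequality. The $(\min,+)$ model also omits filtering, and adding $\max$ alone can save an exponential number of operations (Jukna and Seiwert 2020b). Inapproximability results for monotone real circuits have recently been obtained for Steiner tree problems (arXiv:2612.22610).

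Our proof uses the approximation method of Razborov (1985) and Alon and Boppana (1987), as extended to real circuits by Pudlák (1997). The closest work is that of Cavalar et al. (2025), who proved a monotone lower bound of $2^{n^{1/3-o(1)}}$ for bipartite matching. Rao (2026) improved this to $2^{\Omega(\sqrt n)}$. We borrow from Cavalar et al. the use of random labels to reduce a sunflower problem on edges to one on vertices.

A bipartite graph, read as a partial order of height two, yields a sequencing instance whose optimum lies between $n/2$ and $n$. This direct use of matching therefore cannot give a gap above 2. A nearly linear gap requires orders with very long chains, and the hard instances must remain transitive. Our contribution is such a pair of distributions, the corresponding sunflower argument, and the consequences for search and time windows. We know of no earlier superconstant gap for metric sequencing in this model.

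## 3. Problem Definition

Let $\mathcal J$ be a set of $n$ jobs, with $n$ sufficiently large. Processing times are zero. The setup times $t_{jj'}\ge0$ satisfy $t_{jj}=0$ and the triangle inequality. The *cost* of an ordering $\pi$ is $\sum_{i=1}^n t_{\pi_i\pi_{i+1}}$, where $\pi_{n+1}=\pi_1$. We write $\mathrm{OPT}(t)$ for the minimum cost.

When release dates $r_j$ and deadlines $d_j$ are present, an instance is *feasible* if some ordering admits start times $s_j\in[r_j,d_j]$ with $s_{\pi_{i+1}}\ge s_{\pi_i}+t_{\pi_i\pi_{i+1}}$ for $i<n$. It is *feasible at speed $\alpha$* if it is feasible after all setup times are divided by $\alpha$.

A *monotone circuit* is a directed acyclic graph with a designated output node. Each source holds a variable or a constant. Each other node applies an arbitrary nondecreasing function to the values of two predecessors. Values lie in $\mathbb R\cup\{+\infty\}$, and the *size* is the number of nodes. The variables are the $t_{jj'}$ and, where relevant, $r_j$, $-d_j$, and 0/1 indicators of precedence relations.

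A *monotone bound* for a class of instances is a monotone circuit $F$ with $F(t)\le \mathrm{OPT}(t)$ throughout the class. Its *gap* is the least $\rho$ such that $\mathrm{OPT}(t)\le\rho F(t)$ throughout the class. A *monotone test* is a monotone circuit with output in $\{0,1\}$ that returns 1 only on infeasible instances. A circuit that refutes a cost target $z$ gives a bound when its output is multiplied by $z$.

## 4. Monotone Representation of MDD Propagation

We first check that the model contains MDD filtering. In the next proof, rule numbers and state names are those of Cire and van Hoeve (2013).

**LEMMA 1.** *Fix a relaxed MDD of width $W$ that contains all orderings, and a target $z$. There is a monotone circuit of size $(nW)^{O(1)}$ that marks every arc removed by repeated filtering and precedence inference, and marks no arc of a feasible ordering of value at most $z$.*

*Proof.* Keep a bit for each arc, recording its removal, and a bit for each known precedence relation. The statement $j\in All^\downarrow_u$ says that every path from the root to $u$ that avoids $j$ has a removed arc. The statement $j\notin Some^\downarrow_u$ says the same of every such path that contains $j$. Both are computed from the removal bits by monotone recursions over the layers, and so are their bottom-up versions.

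Rules (5), (9), (11)–(13) and the precedence rule are conjunctions, disjunctions, and thresholds of these statements and of the precedence bits. For rule (6), remove an arc $a=(u,v)$ whenever $Some^\downarrow_u\cup\{val(a)\}$ has fewer elements than a path from the root to $v$ has arcs. This is the monotone form of its counting argument. Rule (10) is symmetric.

Earliest completion times, negated latest start times, setup sums, and tardiness bounds are built from the inputs with $\min$, $\max$, and $+$. Set them to $+\infty$ on removed arcs. Rules (14)–(16) then ask whether a sum of such values exceeds a constant. For the cost of a closed tour, run the recursion once for each first job.

One round has polynomial size. Every round that changes anything sets a new bit, so polynomially many rounds reach the fixed point. $\square$

Exact jobs alone give the following elementary guarantee.

**LEMMA 2.** *For $n^{10}\le S\le 2^n$, there is a monotone bound of size at most $S$ and gap $O(n/\log S)$.*

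*Proof.* Put $q=\lfloor(\log S)/3\rfloor$. Fix a job $j_0$, and split the other jobs into at most $\lceil n/q\rceil$ groups of size at most $q$. For each group $K$, take the MDD of width at most $2^{q+1}$ that keeps $K\cup\{j_0\}$ exact. Its cheapest closed path costs at most $\mathrm{OPT}(t)$. By shortcutting, it costs at least as much as an optimal tour of $K\cup\{j_0\}$.

These tours can be joined at $j_0$ and shortcut to a tour of $\mathcal J$. Hence the largest of the bounds is at least $\mathrm{OPT}(t)/\lceil n/q\rceil$. The total size is $O(2^qn^5)\le S$. $\square$

Some limit on how the circuit may depend on the instance is necessary, as Example 1 will show. Section 7.2 allows enough dependence to select any $\log S$ exact jobs from the data. We do not cover unrestricted data-dependent splitting or merging of nodes.

## 5. Hard Instances

Let $V$ be a set of at most $n$ elements. A *relation* $G$ is a set of ordered pairs of distinct elements of $V$. For $u\ne v$, put $t^G_{uv}=0$ if $(u,v)\in G$ and $t^G_{uv}=1$ otherwise. These values obey the triangle inequality when $G$ is transitive on distinct elements. We compare two kinds of random relation.

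- *Patterns.* Take disjoint sequences in $V$, called *chains*, each with at least two elements. The associated *pattern* $P$ contains $(u,v)$ whenever $u$ occurs before $v$ in one chain. Its *support* $V(P)$ is the union of the chains. The empty relation is a pattern, and so is the restriction $P[K]$ of a pattern to the pairs inside a set $K$. A random pattern $x$ is *$k$-sparse* if every pattern $P$ with $|V(P)|\le k$ satisfies

$$\Pr[P\subseteq x]\le\prod_{D\text{ a chain of }P}\frac{k^{-(|D|-1)}}{|D|!}. \tag{1}$$

- *Family relations.* Let $\Gamma$ be a finite set of *families* with a binary relation $\to$. Call a sequence $\gamma_1,\dots,\gamma_m$ *consistent* if $\gamma_i\to\gamma_j$ for all $i<j$. We say that $(\Gamma,\to)$ *allows insertion* if every consistent sequence, including the empty one, has the following property. There are families $\eta_0,\dots,\eta_m$, one for each of its $m+1$ gaps, such that placing any number of copies of $\eta_i$ in gap $i$, for all $i$ at once, leaves it consistent. An assignment $y:V\to\Gamma$ defines the relation $G_y=\{(u,v):u\neq v,\ y(u)\to y(v)\}$.

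**EXAMPLE 1.** Let each job choose one of $k$ classes independently and uniformly, and order each class at random. We call the resulting pattern $x_k$. It satisfies (1) with equality. Processing the classes one after another gives $\mathrm{OPT}(t^{x_k})\le k$.

Next let $\Gamma=\{A,X,B\}$, with $\gamma\to\gamma'$ exactly when $\gamma=A$ or $\gamma'=B$. This relation is transitive. Its consistent sequences consist of some $A$'s, at most one $X$, and then some $B$'s. It allows insertion: use $B$ in the gaps that follow the first entry different from $A$, and use $A$ in all other gaps.

We call $t^{G_y}$ a *three-family instance*. Since $X\to X$ fails, transitivity forces a setup of length 1 between any two successive jobs of family $X$ in a tour. If there are at least two such jobs, the optimum is at least their number.

For a fixed set $K$ of at least two jobs, $|K|\min\{t_{uv}:u,v\in K,\ u\ne v\}$ is a monotone bound. A circuit that is told which jobs belong to $X$ thus has no difficulty. $\square$

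The following theorem says that a small circuit cannot consistently rate a random family relation as more expensive than a sparse pattern.

**THEOREM 1.** *There is a constant $C$ with the following property. Suppose $(\Gamma,\to)$ allows insertion, the values $y(v)$ are independent, and each $y(v)$ equals each family with probability at least $p\in(0,1/2]$. Let $x$ be $k$-sparse, where $k\ge Cp^{-2}\Lambda$. Then for every monotone circuit $F$ of size at most $S$ there is a value $a$ such that*

$$\Pr\big[F(t^x)\ge a\big]\ge\tfrac34\qquad\text{and}\qquad\Pr\big[F(t^{G_y})\le a\big]\ge1-(2n)^{-10\log S}.$$

## 6. Approximating Monotone Propagation

We use the robust sunflower lemma of Alweiss et al. (2021), with the sharpened bound of Rao (2020) and Bell et al. (2021); see also Cavalar et al. (2020).

**LEMMA 3.** *There is a constant $\beta\ge1$ such that the following holds for $s\ge2$ and $p,\varepsilon\in(0,1/2]$. Every collection of at least $(\beta p^{-1}\log(s/\varepsilon))^s$ distinct sets of size $s$ has a subcollection of at least two sets, with common intersection $K$, having this property: if each element outside $K$ is selected independently with probability $p$, then with probability at least $1-\varepsilon$ some member of the subcollection has all its elements outside $K$ selected.*

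Fix the data of Theorem 1 and put

$$w=\lceil\log S\rceil+2,\qquad \varepsilon=(2n)^{-14w},\qquad \kappa=\beta p^{-1}\log(2w/\varepsilon).$$

Since $\kappa=O(p^{-1}w\log n)$, we can choose $C$ so that $k\ge200w\kappa^2$.

Let $\mathcal P$ be the set of patterns whose support has at most $2w$ elements. Such a pattern is described by listing its chains and marking the first element of each. Hence $|\mathcal P|\le(2n+1)^{2w}\le(2n)^{3w}$.

### 6.1. Sunflowers of patterns

Call a nonempty set $\mathcal S$ of patterns a *sunflower with core* $Q$ if $Q$ is a pattern, every member of $\mathcal S$ contains $Q$ and has a larger support than $Q$, and

$$\Pr\big[Q\subseteq G_y\text{ and no member of }\mathcal S\text{ is contained in }G_y\big]\le\varepsilon. \tag{2}$$

**LEMMA 4.** *Suppose $\mathcal F\subseteq\mathcal P$ contains no sunflower, and let $2\le s\le2w$. The probability that $x$ contains a member of $\mathcal F$ with support size $s$ is at most $4^{-s}$.*

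*Proof.* Let $\mathcal F_h$ consist of the members with support size $s$ and exactly $h$ chains, where $1\le h\le s/2$. Fix a labeling $V\to\{1,\dots,h\}$ and a linear order on $V$. Say that $P\in\mathcal F_h$ *conforms* if each chain has a single label, distinct chains have distinct labels, and every chain follows the linear order. A conforming pattern is determined by its support.

We claim that fewer than $\kappa^s$ patterns conform. Suppose otherwise, and apply Lemma 3 to their supports. Let $\mathcal S$ be the resulting set of patterns and $K$ the intersection of their supports. All members of $\mathcal S$ have the same restriction $Q$ to $K$, because this restriction is determined by the labels and the linear order. Also $|V(Q)|\le|K|<s$.

Condition on any values of $y$ on $K$ for which $Q\subseteq G_y$. For each label, list the elements of $K$ with that label in the linear order. Their families form a consistent sequence, so we can choose insertion families for its gaps. Each $v\notin K$ falls in one gap of the sequence for its own label. Call the family chosen for that gap the *target* of $v$.

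The targets do not depend on the member of $\mathcal S$, and the elements outside $K$ receive their targets independently, each with probability at least $p$. By Lemma 3, with probability at least $1-\varepsilon$ some $P\in\mathcal S$ has all elements of $V(P)\setminus K$ on target. Every chain of this $P$ then carries a consistent sequence, so $P\subseteq G_y$. This proves (2) and contradicts the hypothesis on $\mathcal F$. The claim follows.

Now choose the labeling and the linear order independently and uniformly. A given $P\in\mathcal F_h$ conforms with probability $h!\,h^{-s}/\prod_D|D|!$. Since $h!\ge(h/e)^h$, the claim gives

$$\sum_{P\in\mathcal F_h}\frac1{\prod_D|D|!}\le e^hh^{s-h}\kappa^s .$$

We have $h\le w$, $h\le s-h$, and $s\le2(s-h)$. By (1),

$$\sum_{P\in\mathcal F_h}\Pr[P\subseteq x]\le\Big(\frac{ew\kappa^2}{k}\Big)^{s-h}\le64^{-(s-h)}\le8^{-s}.$$

Summing over $h$ gives at most $s\,8^{-s}\le4^{-s}$. $\square$

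### 6.2. Replacing nodes by lists

A *list* $\mathcal L$ is a finite collection of entries $(P,b)$, where $P\in\mathcal P$ and $b$ is a value. At least one entry must have the empty pattern. For a relation $G$, define

$$\mathcal L[G]=\min\{b:(P,b)\in\mathcal L,\ P\subseteq G\}.$$

This value can only decrease when $G$ grows.

*Proof of Theorem 1.* We assign a list to each node of $F$ in topological order. All patterns in a finished list will have support size at most $w$. Each node is processed in three steps.

*Combination.* A constant $b$ receives the single entry $(\emptyset,b)$. A variable $t_{uv}$ receives $(\emptyset,1)$ and $(\{(u,v)\},0)$. These lists are exact on every relation.

Suppose a node applies $g$ to predecessors with finished lists $\mathcal L_1,\mathcal L_2$. It receives the entry $(P,\,g(\mathcal L_1[P],\mathcal L_2[P]))$ for each $P\in\mathcal P$. By monotonicity, the resulting list satisfies

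$$\mathcal L[G]\ge g(\mathcal L_1[G],\mathcal L_2[G]) \tag{3}$$

for every relation $G$. Equality holds when $G$ is a pattern. To see this, let $P_1,P_2\subseteq G$ attain the two minima, and take $P=G[V(P_1)\cup V(P_2)]$. This pattern belongs to $\mathcal P$ and contains both $P_1$ and $P_2$.

*Reduction.* While the patterns of the list contain a sunflower, choose one entry for each of its members. Among the chosen entries take one, say $(P,b)$, with the largest value. Replace it by $(Q,b)$, where $Q$ is the core.

A replacement never increases $\mathcal L[G]$. It decreases $\mathcal L[G]$ only if $G$ contains $Q$ but no member of the sunflower. By (2), it changes $\mathcal L[G_y]$ with probability at most $\varepsilon$. Each replacement shrinks the support of an entry, so there are at most $2w|\mathcal P|$ replacements.

*Truncation.* Delete all entries whose support has more than $w$ elements. This never decreases $\mathcal L[G]$. By Lemma 4, it changes $\mathcal L[x]$ with probability at most $\sum_{s>w}4^{-s}\le4^{-w}$.

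Let $\mathcal L^*$ be the finished list of the output node, and put $a=\mathcal L^*[\emptyset]$.

The whole circuit has at most $2wS|\mathcal P|\le(2n)^{4w}$ replacements. With probability at least $1-(2n)^{-10w}$, none of them changes the value at $G_y$. Induction using (3) then gives $F(t^{G_y})\le\mathcal L^*[G_y]\le a$.

With probability at least $1-S4^{-w}\ge15/16$, no truncation changes the value at $x$. Induction using equality in (3) then gives $F(t^x)\ge\mathcal L^*[x]$. By Lemma 4, the probability that $x$ contains a nonempty pattern of $\mathcal L^*$ is at most $\sum_{s\ge2}4^{-s}=1/12$. In all other cases $\mathcal L^*[x]=a$. Since $1/16+1/12<1/4$, the proof is complete. $\square$

## 7. Application to Sequencing Problems

### 7.1. Asymmetric setup times

The *random three-family instance* assigns each job to $A$, $X$, or $B$ independently and uniformly. Its optimum is at least $n/4$ with probability $1-e^{-\Omega(n)}$.

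**THEOREM 2.** *Let $F$ be a monotone bound of size at most $S$ for the instances with setup times in $\{0,1\}$. On the random three-family instance, $F=O(\Lambda)$ with probability at least $1-1/S$. In particular, its gap is $\Omega(n/\Lambda)$.*

*Proof.* Apply Theorem 1 to Example 1, with $p=1/3$ and $k=\lceil9C\Lambda\rceil$. Every outcome of $x_k$ satisfies $F(t^{x_k})\le\mathrm{OPT}(t^{x_k})\le k$. Hence $a\le k$, and the second conclusion of Theorem 1 gives the result. $\square$

Together with Lemma 2, this places the best gap between $\Omega(n/(\log^3S\log^2n))$ and $O(n/\log S)$ for $n^{10}\le S\le2^n$.

The other objectives of Cire and van Hoeve (2013) behave in the same way. With zero release dates, the instance $t^{x_k}$ has makespan at most $k$. The random three-family instance has makespan $\Omega(n)$ with high probability. If every due date equals $k=o(n)$, the respective minimum total tardiness values are $0$ and $\Omega(n^2)$. The same proof then shows that a monotone lower bound on total tardiness is, with high probability, not even positive on the latter instance.

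### 7.2. Search and learning

A *precedence set* $R$ is a set of requirements $j\ll j'$. A *catalog* is a set of at most $n^{\log S}$ monotone circuits $F(t,R)$, each of size at most $S$. We require that $F(t,R)$ never exceed the cost of an ordering satisfying $R$.

Consider a solver that consults the setup times only through a catalog when it makes deductions. A proof that $\mathrm{OPT}(t)>z$ then supplies precedence sets that together cover all orderings, each with $F(t,R)>z$ for some $F$ in the catalog. Examples are the leaves of a search that appends jobs to a prefix, and the leaves of a search that branches on pairs of jobs.

Learning fits the same description. Use the sets that explain the propagator's failures, counting a deduction of $j\ll j'$ as a failure under $j'\ll j$. Nogoods derived logically from these sets exclude no further orderings. We place no limit on the effort spent in choosing the sets and the circuits.

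A *frame* specifies a prefix and a suffix of an ordering, with no job in common. Its *length* is the number of jobs it specifies.

**LEMMA 5.** *If at least $n!/S$ orderings satisfy $R$, there is a frame of length at most $3\log S$ all of whose completions satisfy $R$.*

*Proof.* Generate a uniform ordering by giving the jobs independent uniform times in $[0,1]$. Choose a maximal collection of disjoint pairs of $R$. They hold independently with probability $1/2$ each, so there are at most $\log S$ of them. Their jobs form a set $K$ of size at most $2\log S$ that meets every pair of $R$.

Fix distinct times on $K$ for which $R$ has conditional probability at least $1/S$. The pairs inside $K$ now hold, and the remaining pairs confine each $j\notin K$ to an open interval $I_j$. Thus $\prod_j|I_j|\ge1/S$, which implies $\sum_j(1-|I_j|)\le\ln S$.

By averaging, some $\theta\in(0,1)$, different from the fixed times, lies in all but at most $\ln S$ of the intervals. Give the exceptional jobs distinct times in their own intervals, and add them to $K$. Let the jobs of $K$ before $\theta$ form the prefix and those after $\theta$ form the suffix, both in order of time. Every completion is obtained by placing the remaining jobs sufficiently close to $\theta$, and so satisfies $R$. $\square$

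**THEOREM 3.** *Fix a catalog. With probability at least $1-1/S$, the random three-family instance $t$ has the following property. Every collection of at most $S$ precedence sets that covers all orderings contains a set $R$ with $F(t,R)=O(\Lambda)$ for all $F$ in the catalog.*

*Proof.* Take $k$ as in Theorem 2. For a frame $\phi$ of length at most $3\log S$, let $R_\phi$ consist of the precedence relations common to all its completions. In the instance $t^{x_k}$, complete $\phi$ by listing the remaining jobs class by class. This costs at most $k+3\log S$.

Apply Theorem 1 to the circuit $F(\cdot,R_\phi)$. It shows that

$$F(t,R_\phi)\le k+3\log S \tag{4}$$

except with probability $(2n)^{-10\log S}$. There are at most $(2n+1)^{3\log S}\le(2n)^{4\log S}$ frames. Hence (4) holds for all frames and all circuits of the catalog, except with probability $(2n)^{-5\log S}$.

A cover by at most $S$ sets has a member $R$ satisfied by at least $n!/S$ orderings. Lemma 5 gives a frame with $R\subseteq R_\phi$. Monotonicity yields $F(t,R)\le F(t,R_\phi)$, and (4) applies. $\square$

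### 7.3. Symmetric setup times

The weight of a minimum spanning tree can be computed with $O(n^3)$ operations $\min$, $\max$, and $+$ (Jukna and Seiwert 2020b). It is a monotone bound of gap at most 2 for symmetric instances. This factor is asymptotically best possible. The instances used below resemble those in clique lower bounds (Alon and Boppana 1987).

**THEOREM 4.** *If $\Lambda=o(n)$, every monotone bound of size at most $S$ for symmetric instances has gap at least $2-O((\Lambda/n)^{1/3})$. This holds even for setup times in $\{1,2\}$.*

*Proof.* For a relation $G$, use the setup times $1+\min\{t^G_{uv},t^G_{vu}\}$. They obey the triangle inequality. Computing them adds $O(n^2)$ nodes to the circuit, which changes $\Lambda$ by at most a constant factor.

Put $p=(\Lambda/n)^{1/3}$, and use the families of Example 1 with probabilities $p$, $1-2p$, $p$ for $A$, $X$, $B$. Theorem 1 applies with $k=O(p^{-2}\Lambda)=O(pn)$. The instance obtained from $x_k$ has optimum at most $n+k$. The bound is therefore at most $n+k$ on the instance obtained from $G_y$, with probability $1-o(1)$.

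By Markov's inequality, with probability at least $1/2$ there are at most $4pn$ jobs outside $X$. Every setup of length 1 involves one of these jobs, so the optimum is at least $2n-8pn$. Both events occur for some $y$, and their ratio is $2-O(p)$. $\square$

### 7.4. Time windows

We measure how badly an instance is infeasible by the speed needed to repair it, as in Frederickson and Wittman (2012).

**THEOREM 5.** *There is a constant $c>0$ such that, for every integer $\ell$ with $1\le\ell\le c(n/\Lambda)^{1/3}$, every monotone test of size at most $S$ for symmetric instances with time windows returns 0 on an instance that is infeasible at speed $\ell$.*

*Proof.* Put $p=1/(25\ell)$, $k=\lceil C'p^{-2}\Lambda\rceil$, and $m=2k$, where $C'$ is a sufficiently large constant. Let $V$ consist of $m$ *sites* and $m\ell$ *requests*.

Given a relation $G$ on $V$, build an undirected network with a hub $o$ as follows.

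- Join each site to $o$ by its own path, called a *spoke*, of $\ell$ edges of length 2.
- Join each request to $o$ by an edge of length $2\ell$, and to its own leaf by an edge of length 1.
- For each ordered pair of distinct $u,v\in V$, add an edge of length $4\ell\,t^G_{uv}$.

Setup times are the distances in this network. They are computed from $t^G$ by a monotone circuit of size $O(n^3)$.

Divide $[0,6\ell m]$ into $m$ periods of length $6\ell$, one for each site. During its period, a reference route moves from $o$ to the site at unit speed, waits there for $2\ell$ time units, and returns. At every even time, create a *fixed job* at the position of this route, with release date and deadline equal to that time. At the leaf of each request, create a *free job* with window $[0,6\ell m]$.

There are $4\ell m+1=O(\ell^3\Lambda)$ jobs, which is at most $n$ when $c$ is small. Add copies of the first fixed job to reach $n$.

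For the pattern $x$, assign exactly $\ell$ requests to each site, uniformly at random. Order each site together with its requests at random. If the assignments of at most $k$ requests have been exposed, another request joins a prescribed site with probability at most $\ell/(m\ell-k)\le1/k$. No chain of $x$ contains two sites. It follows that $x$ is $k$-sparse.

The instance of $x$ is feasible. Each request is at distance zero from its site, so the $\ell$ corresponding free jobs can be performed in the $\ell$ intervals of length 2 spent waiting there. The test returns 0 on all these instances.

For $y$, use two families, red and blue, with $\to$ being equality. This allows insertion. Make each site red with probability $p$ and each request red with probability $1/2$. By Theorem 1, the test returns 0 on the instance of $G_y$ with probability $1-o(1)$. With probability at least $1/4$, at most $4pm$ sites and at least $m\ell/2$ requests are red. Fix $y$ with all three properties.

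The leaf of a red request is at distance more than $2\ell$ from every point of every blue spoke. Consecutive fixed jobs are two time units apart. At speed $\ell$, the free job at such a leaf can therefore be performed only during the period of a red site.

Each free job requires two units of travel on its own leaf edge, so a period accommodates at most $3\ell^2$ free jobs at this speed. All red periods together accommodate at most

$$4pm\cdot3\ell^2=\tfrac{12}{25}\,m\ell<\tfrac12\,m\ell$$

free jobs. The instance is infeasible at speed $\ell$. $\square$

### 7.5. The effect of multipliers

One nonmonotone preprocessing step is enough to escape Theorem 2. The argument is standard duality in the style of Held and Karp (1970).

For $\lambda\in\mathbb R^{\mathcal J}$, put $t^\lambda_{uv}=t_{uv}+\lambda_u-\lambda_v$. This preserves the cost of every tour. Let $T(\lambda)$ be the weight of a minimum spanning tree under the weights $\min\{t^\lambda_{uv},t^\lambda_{vu}\}$. It is computed from $t^\lambda$ by a monotone circuit of size $O(n^3)$.

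**LEMMA 6.** *If $t^\lambda\ge0$, then $T(\lambda)\le\mathrm{OPT}(t)$. For some such $\lambda$, we have $T(\lambda)\ge\mathrm{OPT}(t)/44$.*

*Proof.* A tour contains a spanning tree, which gives the first assertion. Let $H$ be the minimum cost of a nonnegative circulation whose total value across each nontrivial cut, counting both directions, is at least 2. Traub and Vygen (2022) prove that $\mathrm{OPT}(t)\le22H$.

Dualize flow conservation. For optimal multipliers $\lambda$, the value $H$ is the minimum $t^\lambda$-cost subject only to nonnegativity and the cut constraints. Since this minimum is finite, $t^\lambda\ge0$. Two copies of a spanning tree, with each edge in its cheaper direction, satisfy these constraints. Thus $H\le2T(\lambda)$. $\square$

## 8. Conclusion

We bounded the strength of all monotone propagators of fixed structure for sequencing under the triangle inequality. With asymmetric setup times, the elementary guarantee from keeping a few jobs exact is optimal up to a factor polylogarithmic in the size. Search and learning on precedence relations do not remove the obstruction within the same size bound. With symmetric setup times, the spanning tree bound is asymptotically optimal when $\Lambda=o(n)$. With time windows, polynomial-size propagation can overlook a polynomial shortfall in speed. These are worst-case statements, consistent with the practical success of MDDs on tightly constrained instances. They give a formal reason to combine MDDs with linear programming or Lagrangian multipliers.

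Two questions remain. The exact asymmetric trade-off is open between $n/(\log^3S\log^2n)$ and $n/\log S$. Our proof also does not address diagrams whose nodes are split and merged with unrestricted knowledge of the instance.
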